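\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A Short Proof of the Secrecy Capacity Region\\
of the Degraded Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends independent messages to two receivers and must hide
both from an eavesdropper. For finite alphabets and a degraded channel
$X\to Y_1\to Y_2\to Z$, the secrecy capacity region was found by
Bagherikaram, Motahari and Khandani, and independently by Ekrem and
Ulukus. We give a short, self-contained proof of this theorem.
Achievability follows from one bound on the conditional entropy of the
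index of a random codeword. Below the mutual information this bound
gives reliability, and above it the same bound gives strong secrecy. No
typical sets, eavesdropper decoder or separate soft-covering lemma are
needed. The converse conditions on the eavesdropper's whole output and
then applies the chain rule, without the Csisz\'ar sum identity.
Finally, we treat the scalar Gaussian channel with noise variances
$0<N_1\le N_2\le N_3$ under an average power constraint. There the same
conditioning lets the classical entropy power inequality replace the
refinements used in earlier converses.
\end{abstract}

\section{Introduction}

The information theoretic study of secrecy goes back to Shannon
\cite{Sha}. Wyner \cite{Wyn} showed that channel noise can take the
place of a secret key when the eavesdropper observes a degraded copy of
the receiver's signal. Leung-Yan-Cheong and Hellman \cite{LH} solved
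the Gaussian version of his problem, and Csisz\'ar and K\"orner
\cite{CK} removed the degradedness assumption.

Bagherikaram, Motahari and Khandani \cite{BMK} studied two legitimate
receivers with one external eavesdropper. Their main result,
\cite[Theorem~2]{BMK}, is the secrecy capacity region of the degraded
channel. Ekrem and Ulukus \cite{EU1} obtained it independently, for any
number of receivers and a weaker ordering of the eavesdropper. Benammar
and Piantanida \cite{BP} recovered it from general inner and outer
bounds. The proof in \cite{BMK} has three separate components.
Reliability is taken from the superposition coding theorem. Secrecy is
argued by constructing typicality decoders for the eavesdropper and
applying Fano's inequality to them. The converse uses the Csisz\'ar sum
identity and a second auxiliary variable that is later removed, as does
the converse in \cite{BP}. A later approach to secrecy, through channel
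resolvability \cite{Hay,BL,HK}, replaces the eavesdropper's decoders by
a soft-covering lemma, which is proved in addition to the coding
theorem.

The Gaussian converse has been regarded as needing more than the
classical entropy power inequality (EPI). Ekrem and Ulukus
\cite[Section~4.1]{EU2} showed that applying the EPI directly to the
channel outputs gives a bound in the wrong direction, and they used the
minimum mean-square error or Fisher information instead. The proofs in
\cite{BMK2,EU3} use Costa's strengthening of the EPI \cite{Cos}.

In this paper we prove the theorem for the finite-alphabet degraded
channel from one lemma. The lemma says that a random codebook of $M$
words leaves an uncertainty of at most $[\ln M-nI]^++o(1)$ about the
transmitted index, where $I$ is the mutual information, provided that
the rate stays away from $I$. Applied to each layer of the code, it
settles both reliability and secrecy. Because it is an upper bound on a
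conditional entropy, we may discard conditioning and treat the layers
one at a time. Its error term is not normalized by $n$, so strong
secrecy comes with no further work. For the converse we condition on
$Z^n$ throughout, and what remains is Gallager's argument \cite{Gal}
for an ordinary degraded broadcast channel. In the scalar Gaussian case
what remains is Bergmans' argument \cite{Ber}, because given $Z^n$ the
weaker output is still a multiple of the stronger one plus a known
shift and independent Gaussian noise.

The regions are known, and so are most of the ingredients. The code is
Cover's superposition code \cite{Cov} with randomization in each layer,
as in \cite{BMK,EU1}. The decomposition of the leakage and the
conditioning on $Z^n$ are Wyner's \cite{Wyn}, and informations
conditioned on $Z$ are used for degraded broadcast models in
\cite{EU1,EU3}. The two steps in the proof of our lemma, Jensen's
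inequality and an exponential moment bound, appear for resolvability in
\cite{Hay,HK}. Jensen's inequality is used similarly for error
probabilities in \cite{YAG}, and a random coding bound on equivocation
is given in \cite{FM}. Our contributions are the reduction of the whole
direct part to one estimate and the Gaussian converse from the
classical EPI. The inner bound of \cite{BMK} for non-degraded channels
is a separate result and is not treated here.

Section II fixes the model, and Section III proves the lemma. Section
IV proves the main theorem. Section V treats the Gaussian channel, and
Section VI concludes.

\section{Preliminaries}

Logarithms are natural and rates are in nats. We write
$X^n=(X_1,\dots,X_n)$, $X_{i+1}^n=(X_{i+1},\dots,X_n)$,
$[M]=\{1,\dots,M\}$ and $[x]^+=\max\{x,0\}$. Alphabets are finite
unless the variables are said to be Gaussian.

A broadcast channel with confidential messages (BCC) is a memoryless
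channel $P(y_1,y_2,z|x)$. Receiver $k\in\{1,2\}$ observes $Y_k$ and the
eavesdropper observes $Z$. A code of length $n$ and rates $(R_1,R_2)$
has independent messages $W_k$, uniform on $[M_k]$ with
$M_k=\lceil e^{nR_k}\rceil$. A stochastic encoder maps $W=(W_1,W_2)$ to
$X^n$, and receiver $k$ estimates $W_k$ from $Y_k^n$. Let $P_e^{(n)}$ be
the probability that at least one estimate is wrong.

\begin{defi}
A pair $(R_1,R_2)$ is \emph{achievable} if some sequence of codes with
these rates has
\begin{equation}\label{eq:def}
P_e^{(n)}\to0,\qquad \tfrac1n I(W;Z^n)\to0 .
\end{equation}
It is achievable with \emph{strong secrecy} if moreover
$I(W;Z^n)\to0$. The \emph{secrecy capacity region} is the closure of
the set of achievable pairs.
\end{defi}

The second condition in \eqref{eq:def} says that
$\frac1nH(W_1,W_2|Z^n)\to R_1+R_2$. It implies
$\frac1nH(W_k|Z^n)\to R_k$, since $I(W_k;Z^n)\le I(W;Z^n)$. It is
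therefore equivalent to the three equivocation requirements of
\cite{BMK}.

\section{Random Codes for General Channels}

Let $(S,A,B)$ have law $P(s,a,b)$, and put $I=I(A;B|S)$. Draw $S^n$
i.i.d.\ from $P(s)$. Given $S^n$, draw words $A^n(1),\dots,A^n(M)$
independently from $\prod_iP(a_i|S_i)$, and let $\cA$ consist of $S^n$
and these words. Choose $J$ uniformly from $[M]$, independently of
$\cA$. Given $(\cA,J)$, draw $B^n$ from $\prod_iP(b_i|S_i,A_i(J))$.

\begin{lem}\label{lem}
For each $\epsilon>0$ there is a sequence $\delta_n\to0$, depending
only on $\epsilon$ and $P(s,a,b)$, such that
\begin{equation}\label{eq:lem}
H(J|\cA,B^n)\le[\ln M-nI]^++\delta_n
\qquad\text{whenever }|\ln M-nI|\ge n\epsilon .
\end{equation}
\end{lem}

\begin{proof}
The posterior probability of the index $j$ is proportional to
\[
\Lambda_j=\prod_{i=1}^n\frac{P(B_i|S_i,A_i(j))}{P(B_i|S_i)} .
\]
Given $(J,S^n,A^n(J),B^n)$, each word with $j\ne J$ still has law
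$\prod_iP(a_i|S_i)$, so its $\Lambda_j$ has conditional mean $1$. Put
$\Delta=\ln M-nI$ and $T=\ln\Lambda_J-nI$. Then $T$ is a sum of $n$
independent copies of the zero-mean variable
$\tau=\ln\frac{P(B|S,A)}{P(B|S)}-I$. Jensen's inequality and $\E T=0$
give
\[
H(J|\cA,B^n)=\E\ln\Bigl(1+\sum_{j\ne J}\frac{\Lambda_j}{\Lambda_J}\Bigr)
\le\E\ln\bigl(1+e^{\Delta-T}\bigr)
=\Delta+\E\ln\bigl(1+e^{T-\Delta}\bigr).
\]
Use the third expression if $\Delta\le-n\epsilon$ and the fourth if
$\Delta\ge n\epsilon$. In each case the excess over $[\Delta]^+$ is at
most $\E\ln(1+e^{\pm T-n\epsilon})$, with the appropriate sign. For
$0<t\le1$ and $x\ge0$ we have $t\ln(1+x)\le\ln(1+x^t)\le x^t$. The
excess is thus at most
\[
\delta_n=\frac1t\max_\pm\bigl(\E\,e^{t(\pm\tau-\epsilon)}\bigr)^n .
\]
As functions of $t$, both expectations have value $1$ and derivative
$-\epsilon$ at $t=0$. Fix a small $t>0$ for which both are below $1$.
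\end{proof}

\begin{rem}\label{rem:gauss}
The proof applies unchanged, with densities, if $(S,A,B)$ is jointly
Gaussian and $B$ has positive variance given $(S,A)$. Then $\tau$ is a
quadratic polynomial in Gaussian variables, so $\E e^{t\tau}$ is finite
for $t$ near $0$.
\end{rem}

\section{The Secrecy Capacity Region of the Degraded BCCs}

\begin{defi}
A BCC is \emph{degraded} if
$P(y_1,y_2,z|x)=P(y_1|x)P(y_2|y_1)P(z|y_2)$.
\end{defi}

\begin{thm}[\cite{BMK,EU1}]\label{thm:main}
The secrecy capacity region of a degraded BCC with finite alphabets is
the convex hull of the closure of the set of nonnegative pairs that
satisfy
\begin{align}
R_1&\le I(X;Y_1|U)+I(U;Z)-I(X;Z),\label{eq:R1}\\
R_2&\le I(U;Y_2)-I(U;Z)\label{eq:R2}
\end{align}
for some law $P(u,x)P(y_1,y_2,z|x)$ with $U$ finite. The region is the
same under strong secrecy.
\end{thm}

\begin{rem}
The leakage and the two individual error probabilities depend only on
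$P(y_1|x)$, $P(y_2|x)$ and $P(z|x)$. Also, $P_e^{(n)}$ lies between the
maximum and the sum of these error probabilities. Hence the theorem
covers stochastically degraded channels too, that is, those whose three
marginals agree with the marginals of a degraded channel.
\end{rem}

\begin{proof}
Write
\[
a_1=I(X;Y_1|U),\quad b_1=I(X;Z|U),\quad a_2=I(U;Y_2),\quad b_2=I(U;Z).
\]
Since $U\to X\to Y_1\to Y_2\to Z$ is a Markov chain, we have
$b_1+b_2=I(X;Z)$, and the bounds \eqref{eq:R1} and \eqref{eq:R2} equal
\begin{equation}\label{eq:cond}
a_1-b_1=I(X;Y_1|U,Z),\qquad a_2-b_2=I(U;Y_2|Z).
\end{equation}
Adjoining a time-sharing variable $Q$ to $U$ averages the first bound.
It makes the second at least its average, because
$I(U,Q;Y_2|Z)\ge I(U;Y_2|Z,Q)$. The set of pairs is therefore already
convex.

\medskip
\textit{Achievability}: Fix $P(u,x)$, and suppose first that
$0\le R_k<a_k-b_k$ for $k=1,2$. Choose $\epsilon>0$ with
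$R_k+3\epsilon\le a_k-b_k$, and put
$L_k=\lceil e^{n(b_k+\epsilon)}\rceil$. For large $n$,
\begin{equation}\label{eq:sizes}
\ln L_k\ge n(b_k+\epsilon),\qquad \ln(M_kL_k)\le n(a_k-\epsilon).
\end{equation}

1) \textit{Codebook Generation}: For each $j_2\in[M_2]\times[L_2]$,
independently draw $U^n(j_2)$ from $\prod_iP(u_i)$. Given these words,
for each $j_2$ and each $j_1\in[M_1]\times[L_1]$, independently draw
$X^n(j_2,j_1)$ from $\prod_iP(x_i|U_i(j_2))$. Call the codebook $\cC$.

2) \textit{Encoding}: The encoder draws $K_1$ and $K_2$ independently
and uniformly from $[L_1]$ and $[L_2]$. It sets $J_k=(W_k,K_k)$ and
sends $X^n=X^n(J_2,J_1)$.

3) \textit{Decoding}: Receiver $k$ outputs the most probable value of
$W_k$ given $Y_k^n$ and $\cC$. Every distribution $p$ satisfies
$1-\max p\le-\ln\max p\le H(p)$. So the error probability of receiver
$k$ is at most $H(W_k|Y_k^n,\cC)$.

4) \textit{Error Probability Analysis}: By \eqref{eq:sizes},
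Lemma~\ref{lem} gives the following four bounds, where $\delta_n$ is
the largest of the four error terms and $\emptyset$ denotes a constant:
\begin{align}
H(J_2|Y_2^n,\cC)&\le\delta_n,
 &(S,A,B)&=(\emptyset,U,Y_2),\label{eq:h1}\\
H(J_1|J_2,Y_1^n,\cC)&\le\delta_n,
 &(S,A,B)&=(U,X,Y_1),\label{eq:h2}\\
H(K_2|W,Z^n,\cC)&\le\ln L_2-nb_2+\delta_n,
 &(S,A,B)&=(\emptyset,U,Z),\label{eq:h3}\\
H(K_1|K_2,W,Z^n,\cC)&\le\ln L_1-nb_1+\delta_n,
 &(S,A,B)&=(U,X,Z).\label{eq:h4}
\end{align}
To see this, keep in the conditioning only the channel output and the
words among which the unknown index chooses, together with
$S^n=U^n(J_2)$ in \eqref{eq:h2} and \eqref{eq:h4}. This can only
increase the entropy, and it leaves exactly the experiment of Section
III. In \eqref{eq:h1} and \eqref{eq:h3} the $X$-words are averaged out,
so the channel from $U^n(J_2)$ to the output is memoryless.

Since $Y_2^n$ is a degraded copy of $Y_1^n$, \eqref{eq:h1} also holds
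with $Y_1^n$ in place of $Y_2^n$. Adding \eqref{eq:h2} gives
$H(J_1,J_2|Y_1^n,\cC)\le2\delta_n$. Averaged over $\cC$, the error
probability is thus at most $3\delta_n$.

5) \textit{Equivocation Calculation}: Let $K=(K_1,K_2)$. Averaged over
$\cC$, the input $X^n$ is i.i.d., so
\[
I(W,K;Z^n|\cC)\le I(W,K,\cC;Z^n)=I(X^n;Z^n)=n(b_1+b_2).
\]
By \eqref{eq:h3} and \eqref{eq:h4},
\[
I(K;Z^n|W,\cC)=\ln(L_1L_2)-H(K|W,Z^n,\cC)\ge n(b_1+b_2)-2\delta_n .
\]
Subtracting gives $I(W;Z^n|\cC)\le2\delta_n$. Hence some codebook has
$P_e^{(n)}+I(W;Z^n)\le5\delta_n$.

It remains to consider laws for which a bound in \eqref{eq:cond} is
zero. If $a_1=b_1$, then $R_1=0$ and receiver 1 has nothing to decode,
so \eqref{eq:h2} and the upper bound on $M_1L_1$ are not needed. If
$a_2=b_2$, then $R_2=0$. In that case condition on a value $u$ that
maximizes $I(X;Y_1|U=u,Z)$, which makes $U$ constant without lowering
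$a_1-b_1$. Take $L_2=1$, so that \eqref{eq:h1} and \eqref{eq:h3} are
trivial. Taking closures completes the direct part.

\medskip
\textit{Converse}: Take codes that satisfy \eqref{eq:def}. Fano's
inequality gives $H(W_k|Y_k^n)=o(n)$, and both $I(W_2;Z^n)$ and
$I(W_1;Z^n|W_2)$ are at most $I(W;Z^n)=o(n)$. Therefore
\begin{align}
nR_2&\le H(W_2|Z^n)+o(n)\le I(W_2;Y_2^n|Z^n)+o(n),\label{eq:c2}\\
nR_1&\le H(W_1|W_2,Z^n)+o(n)\le I(X^n;Y_1^n|W_2,Z^n)+o(n),\label{eq:c1}
\end{align}
where the last step also uses $W\to X^n\to(Y_1^n,Z^n)$. Put
$\bar Y_i=(Y_{1,i},Y_{2,i})$ and
\[
U_i=(W_2,\bar Y^{i-1},Z^{i-1},Z_{i+1}^n).
\]
This variable contains no output from time $i$, and the channel is
memoryless. So $(U_i,X^n)\to X_i\to Y_{1,i}\to Y_{2,i}\to Z_i$ is a
Markov chain. Since $(U_i,Z_i)$ is just $(W_2,\bar Y^{i-1},Z^n)$, the
chain rule gives
\begin{align*}
I(W_2;Y_2^n|Z^n)&=\sum_{i=1}^nI(W_2;Y_{2,i}|Y_2^{i-1},Z^n)
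 \le\sum_{i=1}^nI(U_i;Y_{2,i}|Z_i),\\
I(X^n;Y_1^n|W_2,Z^n)&\le\sum_{i=1}^nI(X^n;\bar Y_i|U_i,Z_i)
 =\sum_{i=1}^nI(X_i;Y_{1,i}|U_i,Z_i).
\end{align*}
The last equality follows from the Markov chain. Thus, up to $o(1)$,
the rates are bounded by the average of the pairs \eqref{eq:cond} for
the $n$ laws $P(u_i,x_i)$. This average lies in the stated region,
which is convex, closed, and closed under lowering the rates.
\end{proof}

\section{Gaussian BCCs}

Let $0<N_1\le N_2\le N_3$ and $P>0$. The Gaussian BCC is
\[
Y_1=X+G_1,\qquad Y_2=Y_1+G_2,\qquad Z=Y_2+G_3,
\]
where $G_1,G_2,G_3$ are zero-mean Gaussian variables with variances
$N_1$, $N_2-N_1$ and $N_3-N_2$. They are independent of one another, of
the messages and input, and over time. Codes must satisfy
$\frac1n\sum_i\E X_i^2\le P$, where the expectation is over the
messages and the encoder's randomness. Let $C(x)=\frac12\ln(1+x)$.

\begin{thm}[\cite{BMK,EU2}]\label{thm:gauss}
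The secrecy capacity region of this Gaussian BCC is the set of
nonnegative pairs that satisfy, for some $\alpha\in[0,1]$,
\begin{align}
R_1&\le C\Bigl(\frac{\alpha P}{N_1}\Bigr)
       -C\Bigl(\frac{\alpha P}{N_3}\Bigr),\label{eq:g1}\\
R_2&\le C\Bigl(\frac{(1-\alpha)P}{\alpha P+N_2}\Bigr)
       -C\Bigl(\frac{(1-\alpha)P}{\alpha P+N_3}\Bigr).\label{eq:g2}
\end{align}
The region is the same under strong secrecy.
\end{thm}

The bound \eqref{eq:g1} is the one in \cite[Theorem~3]{BMK}, because
$C(P/N_3)=C(\alpha P/N_3)+C\bigl((1-\alpha)P/(\alpha P+N_3)\bigr)$.

We use the classical EPI in its usual conditional form
\cite[Chapter~2]{EK}. Write $\nu(A^n|V)=e^{2h(A^n|V)/n}/(2\pi e)$.
Suppose that $A^n$ has finite second moments, that $h(A^n|V)$ is
finite, and that $G^n$ is i.i.d.\ $\mathcal N(0,\sigma^2)$ and
independent of $(A^n,V)$. Then
\begin{equation}\label{eq:epi}
\nu(A^n+G^n|V)\ge\nu(A^n|V)+\sigma^2 .
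\end{equation}
This is Shannon's EPI for each value of $V$, averaged using the
convexity of $x\mapsto\ln(e^x+\sigma^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
If $N_1=N_3$, all outputs coincide and \eqref{eq:c2}, \eqref{eq:c1}
force both rates to be zero. Assume $N_1<N_3$.

\textit{Achievability}: Fix $0<P'<P$. Let $U$ and $X-U$ be independent
zero-mean Gaussian variables with variances $(1-\alpha)P'$ and
$\alpha P'$. If $N_2=N_3$, it suffices to take $\alpha=1$, so that $U$
is constant. The differences $a_k-b_k$ are the bounds \eqref{eq:g1} and
\eqref{eq:g2} with $P'$ in place of $P$. By Remark~\ref{rem:gauss}, the
construction of Section IV makes the average of $P_e^{(n)}+I(W;Z^n)$
over codebooks at most $5\delta_n$. By Markov's inequality, the
codebook meets the power constraint with probability at least $1-P'/P$.
Some codebook that meets it therefore has
$P_e^{(n)}+I(W;Z^n)\le5\delta_n/(1-P'/P)\to0$. Now let $P'\uparrow P$.

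\textit{Converse}: Put $\lambda=(N_3-N_2)/(N_3-N_1)$ and
$G=\lambda G_2-(1-\lambda)G_3$. Then
\begin{equation}\label{eq:bridge}
Y_2=\lambda Y_1+(1-\lambda)Z+G .
\end{equation}
The variable $G$ has variance $\sigma^2=\lambda(N_2-N_1)$. It is
uncorrelated with $G_2+G_3=Z-Y_1$, and hence independent of it. So
$G^n$ is independent of $(W_2,Y_1^n,Z^n)$.

For a Gaussian input of variance $s\ge0$, the variance of $Y_k$ given
$Z$ is
\[
v_k(s)=\frac{(s+N_k)(N_3-N_k)}{s+N_3}.
\]
Applying \eqref{eq:bridge} to that input shows that
$v_2(s)=\lambda^2v_1(s)+\sigma^2$. For any code and each $k$ with
$N_k<N_3$,
\begin{equation}\label{eq:range}
v_k(0)=\nu(Y_k^n|X^n,W_2,Z^n)\le\nu(Y_k^n|W_2,Z^n)
\le\nu(Y_k^n|Z^n)\le v_k(P).
\end{equation}
For the last inequality take $c=(P+N_k)/(P+N_3)$. Then
$h(Y_k^n|Z^n)\le h(Y_k^n-cZ^n)$, and $Y_k^n-cZ^n$ has average power at
most $(1-c)^2(P+N_k)+c^2(N_3-N_k)=v_k(P)$.

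By \eqref{eq:range} and continuity, $\nu(Y_1^n|W_2,Z^n)=v_1(\alpha P)$
for some $\alpha\in[0,1]$. Then \eqref{eq:c1} gives
\[
R_1\le\frac12\ln\frac{v_1(\alpha P)}{v_1(0)}+o(1),
\]
which is \eqref{eq:g1} up to $o(1)$. If $N_2=N_3$, then \eqref{eq:c2}
gives $R_2=0$. Otherwise $\lambda>0$, and \eqref{eq:bridge} and
\eqref{eq:epi} with $V=(W_2,Z^n)$ yield
\[
\nu(Y_2^n|W_2,Z^n)=\nu(\lambda Y_1^n+G^n|W_2,Z^n)
\ge\lambda^2v_1(\alpha P)+\sigma^2=v_2(\alpha P).
\]
With \eqref{eq:c2} and \eqref{eq:range}, this gives
\[
R_2\le\frac12\ln\frac{v_2(P)}{v_2(\alpha P)}+o(1),
\]
which is \eqref{eq:g2} up to $o(1)$. The value of $\alpha$ depends on
$n$, so we finish by passing to a convergent subsequence.
\end{proof}

\begin{rem}
The identity \eqref{eq:bridge} is the familiar Brownian bridge
decomposition. It also explains why Costa's inequality is not needed.
Let $N_1<N_2<N_3$, and let $X^n$ have finite second moments. Then
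$\nu(Y_k^n|Z^n)=(N_3-N_k)\,\nu(Y_k^n)/\nu(Z^n)$. So the inequality
$\nu(Y_2^n|Z^n)\ge\lambda^2\nu(Y_1^n|Z^n)+\sigma^2$, which follows from
\eqref{eq:epi} and \eqref{eq:bridge}, rearranges to
\[
\nu(Y_2^n)\ge\lambda\,\nu(Y_1^n)+(1-\lambda)\,\nu(Z^n).
\]
This is Costa's concavity of entropy power \cite{Cos}. The closest
derivation we know is that of Courtade \cite{Cou}, which starts from a
strengthened EPI.
\end{rem}

\section{Conclusion}

For the finite-alphabet degraded broadcast channel with an
eavesdropper, one entropy bound proves both reliability and strong
secrecy, and the converse is a chain rule conditioned on $Z^n$. For the
scalar Gaussian channel under an average power constraint, the same
bound gives achievability, and the same conditioning reduces the
converse to one use of the classical entropy power inequality.

\end{document}
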